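# Rate-optimal estimation in generalized varying coefficient models with noisy predictors

Claude

*Autonomous unpublished manuscript*

## Summary

In the generalized varying coefficient model, a longitudinal response depends on $p$ consecutive values of a predictor that is measured with error. Şentürk & Müller (2008) proved asymptotic normality of an estimator with lagged instruments, on a fixed time grid and under a rank condition. For $p\ge2$, this condition fails for Gaussian Markov predictors, and it degenerates for mean square continuous predictors as the grid is refined. We take as instruments block averages of geometrically growing length on both sides of the window. Assuming independent errors and bounded kurtosis, we obtain a limit theorem in which the grid may vary with the sample size. The asymptotic variance never exceeds that of the lagged estimator.

For nondegenerate predictor covariances that are smooth apart from a term $|s-t|^{2H}$, with $H$ not an integer, we determine the minimax rate for the coefficients at an interior time. The result covers every known $p$, every sample size and every sufficiently fine grid. The rate changes form at $p-1=H$ and at $p-1=2H+1/2$. If $2H$ is odd and $p\ge2H+2$, it has a further term that does not decrease with the sample size. Otherwise the block estimator is asymptotically normal at the minimax rate without knowledge of $H$, once the sample size exceeds the threshold for consistency by a polylogarithmic factor.

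*Some key words:* Instrumental variable; Longitudinal data; Measurement error; Minimax rate; Phase transition.

## 1. Introduction

Longitudinal studies often record a response and a predictor at a series of visits, and both records are noisy. In the haemodialysis study of Kaysen et al. (2001), for instance, the level of one protein is related to earlier levels of others. For such data Şentürk & Müller (2008), hereafter SM, extended the varying coefficient model of Hastie & Tibshirani (1993) to

$$y(t_j)=\beta_0(t_j)+\sum_{r=1}^p\beta_r(t_j)x(t_{j-q-r+1})+\epsilon(t_j).\tag{1}$$

The window width $p$ and the lag $q$ are fixed and known, and $t_j=j/T$ for $j=1,\dots,T$. Both $x$ and $y$ are observed with additive errors on $n$ subjects.

SM use the $p$ measurements preceding the window as instruments. Their Theorem 1 gives root-$n$ asymptotic normality for fixed $T$, provided that the covariance matrix between instruments and window is nonsingular. This is restrictive when $p\ge2$. Brownian motion and the Ornstein–Uhlenbeck process have covariances of the form $u(s)v(t)$ for $s\le t$, so the matrix has rank one. For any mean square continuous predictor its columns merge as $T\to\infty$, which also excludes the uniform nonsingularity that SM assume for their smoothing step.

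Subsequent work has mainly treated other parameters. Şentürk & Müller (2010) and Kim, Şentürk & Li (2011) replace the lags by an integral over the recent past, and Şentürk & Nguyen (2011) study concurrent effects of noisy predictors. Kneip, Poß & Sarda (2016) consider fixed points of impact. Kneip, Liebl & Otto (2026) separate one concurrent effect from an integral effect, and Yan & Yao (2026) obtain minimax rates for functional linear regression from sparse to dense designs. The closest rate calculation known to us is that of Koike (2016), for one small delay between two noisy Brownian motions. To our knowledge, optimal rates for the coefficients in (1) have not been found.

We pursue two extensions of SM's theorem. The first is a limit theorem under a weaker rank condition, on fixed and on dense grids. The second, which is the main contribution, gives the exact order of the available information and the minimax rate when the predictor has noninteger roughness index $H$. Under further restrictions we also obtain the minimax rate for smooth coefficient functions.

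Several ingredients are borrowed. Leads and lags serve as instruments in Griliches & Hausman (1986). The linearization behind Theorem 1 is standard in work on many weak instruments; see Chao & Swanson (2005). Block averaging against noise is the pre-averaging idea of Jacod et al. (2009), and the scale at which noise balances a fractional signal appears in Gloter & Hoffmann (2007). One lower bound moves variance between signal and noise, as in Anderson & Deistler (1984).

The estimates and their properties are given in §2, a comparison with SM's estimator in §3 and a discussion in §4. Conditions and proofs are in the Appendix.

## 2. Estimation with block instruments under measurement errors

We suppress the subject index. The observations are $x'_j=x(t_j)+e_{xj}$ and $y'_j=y(t_j)+e_{yj}$, with error variances $\sigma_x^2$ and $\sigma_y^2$. The covariance functions of $x$ and $\epsilon$ are $K$ and $\delta$. All of these quantities are unknown.

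Fix $j\ge p+q$, put $\tau=t_{j-q}$, and let $w_i=x'_{j-q+i}$ be the measurement at offset $i$. The observed window is $X'=(w_0,\dots,w_{1-p})^{\mathrm T}$, and $X$ is its error-free version. With $\beta=\{\beta_1(t_j),\dots,\beta_p(t_j)\}^{\mathrm T}$,

$$y_j'=\beta_0+\beta^{\mathrm T}X'+U,\qquad \eta=\operatorname{var}(U)=\delta(t_j,t_j)+\sigma_y^2+\sigma_x^2|\beta|^2 .$$

Under (C1), the error $U$ is independent of all predictor measurements outside the window.

### 2.1 Proposed estimates

Divide the offsets $1,2,\dots$ consecutively into $p$ blocks of length 1, then $p$ blocks of length 2, then $p$ blocks of length 4, and so on. Do the same with $-p,-p-1,\dots$, and keep the blocks that fit into the grid. Let $Z^{\rm bl}$ be the vector of averages of $w_i$ over these blocks. It has at most $2p(1+\log_2T)$ entries, and it includes SM's instruments $Z^{\rm lag}=(w_{-p},\dots,w_{1-2p})^{\mathrm T}$ whenever they exist. Write $Z^{\rm all}$ for the vector of all $T$ predictor measurements.

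More generally, let $Z$ consist of $L$ linearly independent linear combinations of the $w_i$. The matrix $\Xi=\operatorname{cov}(Z,X'-X)/\sigma_x^2$ is known, and it vanishes if $Z$ avoids the window. Let $\hat C$ denote the unbiased sample covariance over subjects, and put

$$\hat S=\hat C(Z,Z),\qquad\hat G=\hat C(Z,X')-\hat\sigma^2\Xi,\qquad\hat{\mathcal J}=\hat G^{\mathrm T}\hat S^{-1}\hat G .$$

The estimates are

$$\hat\beta=\hat{\mathcal J}^{-1}\hat G^{\mathrm T}\hat S^{-1}\hat C(Z,y'_j),\qquad\hat\beta_0=\bar y'_j-\hat\beta^{\mathrm T}\bar X'.\tag{2}$$

Our main proposal is $Z=Z^{\rm bl}$. Then (2) is two-stage least squares and has no tuning parameter.

For dense grids we assume in (C4) that

$$K(s,t)=A(s,t)+B(s,t)|s-t|^{2H},\tag{3}$$

where $H>0$ is not an integer and $A$ and $B$ have $M$ bounded derivatives. Stationarity is not required. Examples are the Matérn covariances of noninteger order, including the Ornstein–Uhlenbeck covariance at $H=1/2$, with or without added smooth random effects.

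Call $(p,H)$ *exceptional* if $2H$ is an odd integer and $p\ge2H+2$. This cannot happen for $p\le2$. Only in the exceptional case do we append $X'$ to $Z^{\rm bl}$, and we then use

$$\hat\sigma^2=\hat C\Big\{w_0,\sum_{r=0}^M(-1)^r\binom Mr w_r\Big\}.$$

### 2.2 Asymptotic properties and inference

The strength of the instruments is measured by

$$\mathcal J(Z)=\operatorname{cov}(X,Z)\operatorname{cov}(Z)^{-1}\operatorname{cov}(Z,X).$$

This matrix satisfies

$$a^{\mathrm T}\mathcal J(Z)a=\max_{u\ne0}\frac{\operatorname{cov}(u^{\mathrm T}Z,a^{\mathrm T}X)^2}{\operatorname{var}(u^{\mathrm T}Z)}.\tag{4}$$

In the limit statements, $T$, $j$, $Z$ and the distribution of the data may depend on $n$.

**Theorem 1.** *Assume (C1)–(C3), let $Z$ avoid the window, and write $\mathcal J=\mathcal J(Z)$. If $n\lambda_{\min}(\mathcal J)/L^3\to\infty$, then*

$$\Big(\frac n\eta\Big)^{1/2}\begin{pmatrix}\hat\beta_0-\beta_0+E(X)^{\mathrm T}(\hat\beta-\beta)\\ \mathcal J^{1/2}(\hat\beta-\beta)\end{pmatrix}\xrightarrow{\mathcal D}N(0,I_{p+1}).$$

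*Moreover, $\mathcal J^{-1/2}\hat{\mathcal J}\mathcal J^{-1/2}\to I_p$ and $\hat\eta/\eta\to1$ in probability, where $\hat\eta$ is the sample variance of the residuals. If only the number of subjects varies, (C2) is not needed.*

Thus $a^{\mathrm T}\hat\beta\pm1.96(\hat\eta\,a^{\mathrm T}\hat{\mathcal J}^{-1}a/n)^{1/2}$ is an asymptotic 95% interval for $a^{\mathrm T}\beta$.

For a fixed design and $Z=Z^{\rm lag}$, this is SM's Theorem 1 with complete data; the last factor of their sandwich formula should be transposed. By (4), $\mathcal J(Z^{\rm bl})\ge\mathcal J(Z^{\rm lag})$, so block instruments need a weaker rank condition and never increase the asymptotic variance.

The fixed-design statement uses only that $Z$ is independent of $U$ and has a finite, nonsingular covariance matrix. It therefore extends to values missing completely at random. One retains the subjects for whom $(y'_j,X')$ is observed and replaces other missing values by zero.

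To describe dense grids, let $\nabla f(t)=f(t)-f(t-1/T)$ and $D_k=\nabla^kx(\tau)$ for $0\le k<p$. Define vectors $d_k$ and coordinates $\gamma_k(a)$ by $d_k^{\mathrm T}X=D_k$ and $a=\sum_k\gamma_k(a)d_k$. For example, $\gamma_0(\beta)=\sum_r\beta_r$ is the total effect of the window. Put

$$\rho_k=\begin{cases}T^{-2k},&k<H,\\ T^{-2H(2k+1)/(2H+1)},&H<k<2H+1/2,\\ T^{-4H}\log T,&k=2H+1/2,\\ T^{-4H},&k>2H+1/2,\end{cases}\qquad\rho=\rho_{p-1}.\tag{5}$$

Up to constants, $\rho$ is the smallest of the $\rho_k$. The positive constants $c$, $C$ and $T_0$, and those implied by $\asymp$, depend only on $p$, $q$ and the constants in the assumptions.

**Theorem 2.** *Assume (C1), (C3), (C4) and $T\ge T_0$. Let $Z=Z^{\rm bl}$, with $X'$ appended in the exceptional case. Then, uniformly in $a\in\mathbb R^p$,*

$$a^{\mathrm T}\mathcal J(Z)a\asymp a^{\mathrm T}\mathcal J(Z^{\rm all})a\asymp\sum_{k=0}^{p-1}\rho_k\gamma_k(a)^2 .$$

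Hence $O(\log T)$ instruments retain a fixed fraction of the strength of the whole trajectory, in every direction.

**Corollary 1.** *Assume (C1)–(C4), $T\ge T_0$ and $n\rho/\log^3T\to\infty$, and take $Z$ as in Theorem 2.*

*(a) If $(p,H)$ is not exceptional, the conclusions of Theorem 1 hold.*

*(b) If $(p,H)$ is exceptional, assume also (C2′) and $nT^{-2M}\to0$. Then*

$$V^{-1/2}(n\mathcal J)^{1/2}(\hat\beta-\beta)\xrightarrow{\mathcal D}N(0,I_p)$$

*for nonrandom matrices $V$ with $cI_p\le V\le CI_p$.*

*In both cases the asymptotic variance is of exact order $(n\rho_k)^{-1}$ for $\gamma_k(\hat\beta)$, and $(n\rho)^{-1}$ for each of $\hat\beta_1,\dots,\hat\beta_p$.*

### 2.3 Optimal rates and smoothing

Let $\mathcal P$ be the class of models satisfying (C1)–(C4), where $C_0$ is sufficiently large in terms of $p$, $H$ and $M$. As in SM's Theorem 1, the coefficient functions need not be smooth. The infima below are over all estimators based on the whole data set.

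**Theorem 3.** *Let $\chi=1$ in the exceptional case and $\chi=0$ otherwise. For all $n\ge2$, $T\ge T_0$ and $1\le r\le p$,*

$$\inf_{\tilde\beta_r}\sup_{\mathcal P}E\{\tilde\beta_r-\beta_r(t_j)\}^2\asymp\min\Big\{1,\ \frac1{n\rho}+\chi T^{4H-2M}\Big\}.$$

As $T\to\infty$, uniformly consistent estimation is therefore possible if and only if $n\rho\to\infty$, and the rate for $\hat\beta_r$ in Corollary 1 is optimal. The term $T^{4H-2M}$ reflects a lack of identification: different coefficients can give exactly the same distribution of the data.

Smooth coefficient functions allow a second step in the manner of Fan & Zhang (2000). For $\alpha>0$, let $\mathcal P_\alpha\subset\mathcal P$ consist of the models with two further properties. The functions $\beta_1,\dots,\beta_p$ have Hölder norm of order $\alpha$ at most $C_0$, and the matrix $\{\delta(t_v,t_{v'})\}$ has eigenvalues at most $C_0$. The second property means that $\epsilon$ is weakly dependent across visits.

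**Theorem 4.** *Suppose that $(p,H)$ is not exceptional. There is a constant $C_1$ such that, for $T\ge T_0$, $n\rho\ge C_1\log T$ and $1\le r\le p$,*

$$\inf_{\tilde\beta_r}\sup_{\mathcal P_\alpha}E\{\tilde\beta_r-\beta_r(t_j)\}^2\asymp\min\big\{(n\rho)^{-1},\ (nT\rho)^{-2\alpha/(2\alpha+1)}\big\}.$$

The estimators constructed for Theorems 3 and 4 use $p$ combinations of the instruments. They depend on the constants of the class, including $H$.

## 3. Comparison of the estimates

Table 1 compares the two sets of instruments for $p=2$ under (C1)–(C4). The entries give the order of $\|\mathcal J^{-1}\|$, which is that of $n$ times the largest asymptotic variance. A singular $\mathcal J$ counts as giving an infinite value.

*Table 1. Dependence of the asymptotic variance on the grid when $p=2$*

| Roughness | Lagged instruments, lower bound | Block instruments, exact order |
|---|---|---|
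| $H<1/4$ | $T^{4H}$ | $T^{4H}$ |
| $H=1/4$ | $T$ | $T/\log T$ |
| $1/4<H<1$, $H\ne1/2$ | $T^{4H}$ | $T^{6H/(2H+1)}$ |
| $H=1/2$ | $T^4$ | $T^{3/2}$ |
| $H>1$ | $T^4$ | $T^2$ |

The gain is a power of $T$ whenever $H>1/4$. The covariance $6e^{-8(s-t)^2}$ of SM's simulation study satisfies (C4) with $B=0$ and $H=3/2$, so it falls in the last row.

For an Ornstein–Uhlenbeck predictor, SM's theorem does not apply to any $p\ge2$. Corollary 1 gives asymptotic normality with variance of order $T^{3/2}/n$ for $p=2$. Under the additional assumptions of part (b), the order is $T^2/n$ for every $p\ge3$.

## 4. Discussion

The best instrument for a difference $D_k$ depends on how $k$ compares with the roughness of the predictor. For $k<H$ it is an estimate of a derivative. For $H<k<2H+1/2$ it is a contrast of averages of about $T^{2H/(2H+1)}$ measurements. For $k>2H+1/2$ the nearest measurements suffice. Geometric blocks contain all these scales, which is why (2) adapts to $H$.

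Later predictor values are used in fitting, although not in prediction. Their validity rests on the independence of $x$ and $\epsilon$, which excludes feedback. The results do not cover integer $H$, unknown windows, optimal constants or a data-driven choice between the exceptional and ordinary versions. Theorem 4 leaves open the exceptional case, strongly dependent $\epsilon$ and the range $n\rho<C_1\log T$.

## Appendix

*Technical conditions.* Let $C_0$ be a constant.

(C1) The subjects are independent, identically distributed and observed at all grid points. The processes $x$ and $\epsilon$ and the individual measurement errors are mutually independent. The process $\epsilon$ and the errors have mean zero.

(C2) The inequality $E(\xi-E\xi)^4\le C_0(\operatorname{var}\xi)^2$ holds when $\xi$ is a linear combination of values of $x$, a value of $\epsilon$, or a measurement error.

(C2′) The same variables satisfy $E(\xi-E\xi)^8\le C_0(\operatorname{var}\xi)^4$.

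(C3) At all times, $K(t,t)$, $\delta(t,t)$ and $|\beta(t)|$ are at most $C_0$. Also $\sigma_x^2,\sigma_y^2\in[C_0^{-1},C_0]$.

(C4) We have $\tau\in[C_0^{-1},1-C_0^{-1}]$, and (3) holds on $[0,1]^2$ with noninteger $H>0$. For an integer $M\ge\max(p,2H+1)$, the partial derivatives of $A$ and $B$ of orders $0,\dots,M$ are continuous and bounded by $C_0$. If $H<p-1$, then $|B(t,t)|\ge C_0^{-1}$ for all $t$. With $\nu=\min(p,\lceil H\rceil)$, the matrix $\{\partial_s^k\partial_t^lK(s,t)|_{s=t}\}_{0\le k,l<\nu}$ has eigenvalues at least $C_0^{-1}$ for all $t$.

By Rosenthal's inequality, the moment bounds extend to independent sums of such variables, with a larger constant. For two such sums, (C2) gives

$$\operatorname{var}\hat C(\xi,\xi')\le Cn^{-1}\operatorname{var}(\xi)\operatorname{var}(\xi').\tag{A.1}$$

*Proof of Theorem 1.* The estimator is unchanged by invertible affine transformations of $Z$, so assume $E(Z)=0$ and $\operatorname{cov}(Z)=I_L$. Put $G=\operatorname{cov}(Z,X)$, $\lambda=\lambda_{\min}(\mathcal J)\le C$, and

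$$Q=G\mathcal J^{-1/2},\qquad\hat Q=\hat G\mathcal J^{-1/2},\qquad\hat g=\hat C(Z,y_j')-\hat G\beta .$$

Then $Q^{\mathrm T}Q=I_p$, and $\hat g=\hat C(Z,U)$ has mean zero. Applying (A.1) entrywise gives

$$\|\hat S-I_L\|=O_p\Big(\frac L{\sqrt n}\Big),\quad\|\hat Q-Q\|=O_p\Big(\sqrt{\frac L{n\lambda}}\Big),\quad|\hat g|=O_p\Big(\sqrt{\frac Ln}\Big).\tag{A.2}$$

The first two quantities are $o_p(L^{-1/2})$. Hence $\mathcal J^{-1/2}\hat{\mathcal J}\mathcal J^{-1/2}=\hat Q^{\mathrm T}\hat S^{-1}\hat Q\to I_p$ in probability, and

$$\mathcal J^{1/2}(\hat\beta-\beta)=(\hat Q^{\mathrm T}\hat S^{-1}\hat Q)^{-1}\hat Q^{\mathrm T}\hat S^{-1}\hat g=Q^{\mathrm T}\hat g+o_p(n^{-1/2}).\tag{A.3}$$

In particular $\hat\beta-\beta=O_p\{(n\lambda)^{-1/2}\}=o_p(1)$. This gives $\hat\eta/\eta\to1$ in probability, and

$$\hat\beta_0-\beta_0+E(X)^{\mathrm T}(\hat\beta-\beta)=\bar U-\{\bar X'-E(X)\}^{\mathrm T}(\hat\beta-\beta)=\bar U+o_p(n^{-1/2}).$$

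Up to $O_p(n^{-1})$, the vector $(\bar U,Q^{\mathrm T}\hat g)$ is an average of $n$ independent copies of $(U,Q^{\mathrm T}ZU)$. Since $Z$ and $U$ are independent, these have mean zero, covariance $\eta I_{p+1}$ and bounded fourth moments. Lyapunov's theorem applies.

For a fixed design, the law of large numbers and the ordinary central limit theorem give the same conclusions from second moments. $\square$

*Proof of Theorem 2.* Only covariances are involved, so assume that $x$ is centred. All remainder terms are uniform under the conditions. Let $\mathcal I_1,\dots,\mathcal I_4$ be the sets of $k\in\{0,\dots,p-1\}$ in the four cases of (5), and put $m_*=T^{2H/(2H+1)}$. Then $(m_*/T)^{2H}=m_*^{-1}$, and

$$\rho_k\asymp T^{-4H}\sum_{1\le i\le m_*}i^{4H-2k}\ge cm_*^{-2k-1}\qquad(k>H).\tag{A.4}$$

*Step 1: local structure.* Leibniz's rule gives

$$\big|\partial_t^k\{B(s,t)|s-t|^{2H}\}\big|\le C|s-t|^{2H-k}\qquad(s\ne t,\ k\le M).\tag{A.5}$$

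Let $P$ be the Taylor polynomial of $A$ at $(\tau,\tau)$ of total degree $\lfloor2H\rfloor$. Put $B_0=B(\tau,\tau)$ and $\zeta=\lfloor2H\rfloor+1-2H\in(0,1]$, and write

$$K(s,t)=P(s,t)+B_0|s-t|^{2H}+R(s,t).\tag{A.6}$$

If $s$ and $t$ are within $C\ell$ of $\tau$, where $\ell\le1$, then $|R|\le C\ell^{2H+\zeta}$. If also $|s-t|\ge c\ell$, then $|\partial_t^kR|\le C\ell^{2H+\zeta-k}$ for $k\le M$.

Call a functional $f\mapsto\sum_lc_lf(u_l)$ *balanced* if it annihilates all polynomials of degree less than $H$. A difference of order $k>H$ is balanced. Every monomial of $P$ has degree less than $H$ in at least one variable. Thus $P$ contributes nothing to the covariance of two balanced functionals of $x$. In particular, a balanced functional with points within $C\ell$ of $\tau$ satisfies

$$\operatorname{var}\sum_lc_lx(u_l)\le C\Big(\sum_l|c_l|\Big)^2\ell^{2H}.\tag{A.7}$$

Since $2\nu-2<2H$, the partial derivatives of $K$ up to order $2\nu-2$ are uniformly Hölder continuous. So $x$ has mean square derivatives up to order $\nu-1$, which are bounded and equicontinuous in mean square. It follows that, in mean square,

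$$T^kD_k=x^{(k)}(\tau)+o(1)\qquad(k\in\mathcal I_1).\tag{A.8}$$

*Step 2: the upper bound.* We show that

$$d_k^{\mathrm T}\mathcal J(Z^{\rm all})d_k\le C\rho_k .\tag{A.9}$$

The upper bound for general $a$ then follows from the Cauchy–Schwarz inequality. For $k<H$, the left side is at most $\operatorname{var}D_k\le CT^{-2k}$.

For $k>H$, set $m=m_*$ and $\ell=m/T$. Let $\Pi f$ be the polynomial of degree less than $M$ that interpolates $f$ at $\tau-l\ell$, $0\le l<M$. Define

$$\phi(f)=\nabla^k\Pi f(\tau),\qquad\psi(f)=\nabla^kf(\tau)-\phi(f).$$

The functional $\phi$ is balanced, with coefficients $O(T^{-k}\ell^{-k})=O(m^{-k})$. By (A.7) and (A.4),

$$\operatorname{var}\phi(x)\le Cm^{-2k-1}\le C\rho_k .$$

The functional $\psi$ annihilates polynomials of degree less than $M$. Taylor expansion at $\tau$ therefore gives

$$|\psi(f)|\le Cm^{-k}\ell^M\sup_{[\tau-M\ell,\tau]}|f^{(M)}|.\tag{A.10}$$

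Let $h_i=\operatorname{cov}\{w_i,\psi(x)\}=\psi\{K(\tau+i/T,\cdot)\}$. For $|i|>2Mm$, (A.5) and (A.10) yield

$$|h_i|\le Cm^{-k-1}(|i|/m)^{2H-M}.$$

For $|i|\le2Mm$, apply (A.10) to $A$, and apply $\phi$ and $\nabla^k$ separately to the second term of (3). By (A.5), or directly when $|i|\le2p$,

$$|h_i|\le Cm^{-k-1}+CT^{-2H}(1+|i|)^{2H-k}.$$

As $M\ge2H+1$, these bounds and (A.4) give $\sum_ih_i^2\le C\rho_k$.

Now let $\xi=\sum_iu_iw_i$, so that $\operatorname{var}\xi\ge\sigma_x^2|u|^2$. Since $D_k=\phi(x)+\psi(x)$,

$$|\operatorname{cov}(\xi,D_k)|\le\{\operatorname{var}\xi\,\operatorname{var}\phi(x)\}^{1/2}+|u||h|\le C(\rho_k\operatorname{var}\xi)^{1/2}.$$

By (4), this proves (A.9).

*Step 3: contrasts of block averages.* Put $g_k(u)=u^k/k!$ for $k<H$ and $g_k(u)=(-d/du)^k|u|^{2H}$ for $k>H$. Partition $[-2p,-p]\cup[p,2p]$ into $2p$ unit intervals. We claim that the vectors of interval means of the $g_k$, $k\in\mathcal I_1\cup\mathcal I_2\cup\mathcal I_3$, are linearly independent.

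Suppose that a combination has all its means zero. On each half-line it has at least $p$ zeros and is a combination of at most $p$ real powers of $|u|$. By Descartes' rule of signs, a nonzero combination of this kind has at most $p-1$ zeros there. So the combination vanishes on both half-lines.

If $2H$ is not an integer, the powers are distinct, and all coefficients vanish. If $2H$ is odd, the relevant $k>H$ satisfy $k\le2H$, and $g_k$ is a nonzero multiple of $\operatorname{sgn}(u)u^{2H-k}$. The combination is then $P_1+\operatorname{sgn}(u)P_2$, with polynomials satisfying $P_1\pm P_2=0$. Again all coefficients vanish, which proves the claim.

After division by $m$, the $2p$ blocks of length $m$ converge to these unit intervals. For large $m$ and $l\notin\mathcal I_4$, convergence of Riemann sums therefore provides bounded weights $c_b=c_b(l,m)$ such that

$$\Lambda_{lm}(f)=\sum_b\frac{c_b}m\sum_{i\in\text{block }b}f(i/m)\quad\text{satisfies}\quad\Lambda_{lm}(g_k)=1_{\{k=l\}}\quad(k\notin\mathcal I_4).$$

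Let $W_{lm}$ be the same combination of the block averages of $w_i$, and write $\ell=m/T$. The measurement errors contribute at most $C/m$ to its variance.

If $l>H$, then $\Lambda_{lm}$ is balanced, and by (A.7) the process $x$ contributes at most $C\ell^{2H}$. Also $\nabla^kf(\tau)=T^{-k}f^{(k)}(t)$ for some $t\in[\tau-k/T,\tau]$ when $f$ is $k$ times continuously differentiable there. So for $l,k>H$, (A.6) gives

$$\operatorname{cov}(m^{1/2}W_{lm},D_k)=T^{-2H}m^{2H+1/2-k}\{B_0\Lambda_{lm}(g_k)+O(m^{-1}+\ell^\zeta)\}.\tag{A.11}$$

*Step 4: choice of $p$ instruments.* We construct linear combinations $Z_0,\dots,Z_{p-1}$ of $Z$ with bounded variances, and consider

$$\Gamma_{lk}=\rho_k^{-1/2}\operatorname{cov}(Z_l,D_k).$$

By (A.9), $\Gamma$ is then bounded. Partition it according to $\mathcal I_1,\dots,\mathcal I_4$. We show that the blocks above the diagonal tend to zero as $T\to\infty$, and that the diagonal blocks have determinants bounded away from zero.

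(i) For $l\in\mathcal I_1$, take a power of two $m\asymp T/\log T$ and put $Z_l=\ell^{-l}W_{lm}$. Taylor expansion in mean square to order $\nu-1$ gives $Z_l=x^{(l)}(\tau)+o(1)$. The diagonal block is then controlled by (A.8) and (C4). For $k>H$, (A.5) and (A.4) give

$$|\Gamma_{lk}|\le C\ell^{-l-k}T^{-k}m_*^{k+1/2}=C\ell^{-l-k}T^{-(k-H)/(2H+1)}\to0 .$$

(ii) For $l\in\mathcal I_2$, take the power of two $m\in(m_*/2,m_*]$ and put $Z_l=m^{1/2}W_{lm}$. Its variance is at most $C(1+m\ell^{2H})\le C$. The factor $T^{-2H}m^{2H+1/2-k}$ in (A.11) is of order $\rho_k^{1/2}$ on $\mathcal I_2$, and is $o(\rho_k^{1/2})$ on $\mathcal I_3\cup\mathcal I_4$. Both requirements follow.

(iii) For $l\in\mathcal I_3$, put

$$Z_l=(\log T)^{-1/2}\sum_mm^{1/2}W_{lm},$$

where the sum is over the powers of two in $[m_*^{1/2},m_*]$. The number of terms is of order $\log T$. Their measurement errors are independent, and their parts due to $x$ have standard deviations at most $C(m/m_*)^{H+1/2}$. Hence $\operatorname{var}Z_l\le C$. By (A.11), $|\Gamma_{ll}|\asymp1$ and $\Gamma_{lk}\to0$ for $k>l$.

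(iv) For $l\in\mathcal I_4$ and noninteger $2H$, put $Z_l=\sum_{r=0}^l(-1)^r\binom lrw_{1+r}$. By (A.6), $\Gamma_{lk}=B_0F_{lk}+o(1)$ for $k\in\mathcal I_4$, where

$$F_{lk}=\sum_{r=0}^{k+l}(-1)^r\binom{k+l}r(1+r)^{2H}=c_H\int_0^\infty e^{-z}(1-e^{-z})^{k+l}z^{-2H-1}\,dz .$$

Here $c_H\ne0$ is the reciprocal of the gamma function at $-2H$. The identity follows from Euler's integral for $H<0$, and extends analytically to $2H<k+l$. Thus $F$ is a nonzero multiple of the Gram matrix of the linearly independent functions $(1-e^{-z})^k$, and is nonsingular.

(v) If $2H$ is odd and $\mathcal I_4$ is nonempty, we are in the exceptional case. For $l\in\mathcal I_4$, put $Z_l=d_l^{\mathrm T}X'$. Again $\Gamma_{lk}=B_0F_{lk}+o(1)$, now with

$$F_{lk}=\sum_{r,r'}(-1)^{r+r'}\binom lr\binom k{r'}|r-r'|^{2H}=c'_H\int_{\mathbb R}\frac{(1-e^{\mathrm iz})^l(1-e^{-\mathrm iz})^k}{|z|^{2H+1}}\,dz .$$

To verify this, subtract from $\cos(uz)$ its Taylor terms of degree less than $2H$. The remainder has constant sign, and by scaling its integral against $|z|^{-2H-1}$ is a nonzero multiple of $|u|^{2H}$. With $u=r-r'$, the differences annihilate the subtracted terms. So $c'_H\ne0$, and $F$ is again a nonzero multiple of a nonsingular Gram matrix.

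*Step 5: conclusion.* For $T\ge T_0$, the bounded matrix $\Gamma$ satisfies $|\det\Gamma|\ge c$, so its smallest singular value is at least $c$. With $Z^\circ=(Z_0,\dots,Z_{p-1})^{\mathrm T}$, (4) gives

$$a^{\mathrm T}\mathcal J(Z)a\ge c|\operatorname{cov}(Z^\circ,X)a|^2\ge c\sum_k\rho_k\gamma_k(a)^2.\tag{A.12}$$

Since $\mathcal J(Z)\le\mathcal J(Z^{\rm all})$, the theorem follows. The weights defining $Z^\circ$ depend only on $p$, $H$ and $T$. $\square$

*Proof of Corollary 1.* Theorem 2 gives $\lambda_{\min}(\mathcal J)\asymp\rho$, and $L=O(\log T)$. This proves (a).

For (b), $2H$ is odd, so $K(\tau,\cdot)$ has $M$ bounded derivatives on $[\tau,1]$. Therefore

$$E\hat\sigma^2=\sigma_x^2+O(T^{-M}).\tag{A.13}$$

Standardize $Z$ as before, so that $\|\Xi\|\le\sigma_x^{-1}$. The means of $\hat G-G$ and of $\hat g=\hat C(Z,U)+\hat\sigma^2\Xi\beta$ have norm $O(T^{-M})=o(n^{-1/2})$. Hence (A.2) and (A.3) remain valid.

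Centre the $w_i$. Up to $O_p(n^{-1})$, the vector $Q^{\mathrm T}\hat g$ is an average of independent copies of

$$Q^{\mathrm T}\Big\{ZU+\Xi\beta\,w_0\sum_{r=0}^M(-1)^r\binom Mrw_r\Big\}.$$

This vector has mean $o(n^{-1/2})$ and, by (C2′), bounded fourth moments. Its covariance matrix $V$ is at least $\sigma_y^2I_p$, because the summand $Q^{\mathrm T}Ze_{yj}$ is uncorrelated with the rest. Lyapunov's theorem gives (b).

The variance orders follow by inverting the matrix inequalities of Theorem 2 and noting that every entry of $d_{p-1}$ is nonzero. $\square$

*Proof of Theorem 3.* For the upper bound take $Z=Z^\circ$ and $G=\operatorname{cov}(Z^\circ,X)$. By (A.12), $\|G^{-1}\|\le\kappa=C\rho^{-1/2}$. Let $\hat G^-$ be the inverse of $\hat G$ if this exists and has norm at most $2\kappa$, and zero otherwise. The estimate $\tilde\beta=\hat G^-\hat C(Z^\circ,y_j')$ satisfies

$$|\tilde\beta-\beta|\le2\kappa|\hat g|+C_0\,1\{\|\hat G-G\|>(2\kappa)^{-1}\}.$$

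By (A.1), (A.13) and Chebyshev's inequality, its risk is at most $C\rho^{-1}(n^{-1}+\chi T^{-2M})$. We have $\rho=T^{-4H}$ when $\chi=1$, and the estimate zero has bounded risk. This proves the upper bound.

For the lower bounds, let $K(s,t)=f(s-t)$ be the Matérn covariance with spectral density proportional to $(1+z^2)^{-H-1/2}$. The series for the modified Bessel function gives

$$f(u)=f_1(u^2)+|u|^{2H}f_2(u^2),$$

with $f_1$ and $f_2$ entire and $f_2(0)\ne0$. As the spectral density is positive, (C4) holds. Take all variables to be centred Gaussian with $\sigma_x^2=\sigma_y^2=1$, and let the coefficients and $\epsilon$ vanish at grid points other than $t_j$.

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two models have Kullback–Leibler divergence at most $C$, then under one of them any estimator has mean squared error at least $c$ times the squared difference of the parameter values.

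First take $\epsilon=0$ and $\beta=\pm\theta d_{p-1}$. Given $Z^{\rm all}$, the response $y_j'$ is normal with mean $\pm\theta E(D_{p-1}\mid Z^{\rm all})$ and a common variance of at least one. By (A.9), the divergence is at most

$$2n\theta^2d_{p-1}^{\mathrm T}\mathcal J(Z^{\rm all})d_{p-1}\le Cn\theta^2\rho .$$

The choice $\theta^2=c\min\{1,(n\rho)^{-1}\}$ gives a lower bound of this order.

Now let $(p,H)$ be exceptional. Write $\mathbf K$ for the $T\times T$ covariance matrix of $x$, and regard coefficient vectors as elements of $\mathbb R^T$ supported on the window. Let $d$ carry the $2H+2$ coefficients of the polynomial

$$\{(z-e^{1/T})(z-e^{-1/T})\}^{H+1/2}$$

on consecutive window positions that include position $r$. Then $|d|\asymp|d_r|\asymp1$, where $d_r$ here denotes the entry at that position. Moreover, $d$ annihilates $t^ae^{\pm t}$ for $0\le a\le H-1/2$.

For these $H$, $f(u)$ is $e^{-|u|}$ times a polynomial in $|u|$ of degree $H-1/2$. Hence $\mathbf Kd$ vanishes outside the window. Inside the window, $f$ differs by $O(T^{-2H})$ from its analytic branch $f_1(u^2)+u^{2H}f_2(u^2)$, which $d$ annihilates. So $|\mathbf Kd|\le CT^{-2H}$.

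Put $\varsigma=T^{-M}$ and

$$b=T^{2H}(\mathbf K+\varsigma I)d,\qquad b'=T^{2H}\mathbf Kd .$$

Both vectors are bounded and supported on the window, and $\mathbf Kb=(\mathbf K+\varsigma I)b'$. Let $\varphi$ be a smooth positive definite function supported in $(-1,1)$, with $\varphi(0)=1$. Compare the models whose predictor covariance, error variance $\sigma_x^2$ and coefficient vector are

$$(K,\ 1,\ b)\qquad\text{and}\qquad\big(K+\varsigma\varphi\{T(s-t)\},\ 1-\varsigma,\ b'\big).$$

The added kernel has bounded derivatives up to order $M$, so it can be absorbed into $A$, and (C4) holds. On the grid it equals $\varsigma I$.

The two models thus agree in $\operatorname{cov}(Z^{\rm all})$ and in $\operatorname{cov}(Z^{\rm all},y_j')$. Bounded choices of $\delta(t_j,t_j)$ make them agree in $\operatorname{var}(y_j')$ as well. The data then have the same distribution under both models, whereas $|b_r-b_r'|\asymp T^{2H-M}$. This gives the remaining term. $\square$

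*Proof of Theorem 4.* Put $N=\lceil\{T^{2\alpha}/(n\rho)\}^{1/(2\alpha+1)}\rceil=o(T)$. The asserted rate is of order $(n\rho N)^{-1}$.

For the lower bound, use the Matérn model with $\epsilon=0$ and

$$\beta(t)=\pm\theta\varphi\{T(t-t_j)/N\}d_{p-1},\qquad\theta=c(n\rho N)^{-1/2}\le c(N/T)^\alpha .$$

Both models belong to $\mathcal P_\alpha$. Given $Z^{\rm all}$, the responses have opposite means and a common covariance matrix that is at least the identity. At most $2N$ means are nonzero. By (A.9), the divergence is at most $Cn\theta^2N\rho\le C$, and the lower bound follows.

For the upper bound, Theorem 3 suffices if $N=1$. Suppose $N\ge2$, and use a subscript $v$ for quantities formed at time $t_v$. A least squares polynomial fit of degree $\lfloor\alpha\rfloor$ on $|v-j|\le CN$ has weights $|\omega_v|\le C/N$, and

$$\Big|\sum_v\omega_v\beta(t_v)-\beta(t_j)\Big|^2\le C(N/T)^{2\alpha}\le C(n\rho N)^{-1}.$$

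We first show that, for nonrandom vectors $a_v$ and a sample of $n'\ge2$ subjects,

$$E\Big\{\sum_va_v^{\mathrm T}\hat C(Z_v^\circ,U_v)\Big\}^2\le\frac C{n'}\sum_v|a_v|^2.\tag{A.14}$$

Put $\xi_v=a_v^{\mathrm T}Z_v^\circ$. None of the independent components in (C1) enters both $\xi_v$ and $U_v$. Their covariance is therefore zero, as is the joint cumulant of $(\xi_v,U_v,\xi_{v'},U_{v'})$. The left side of (A.14) thus equals

$$\frac1{n'-1}\sum_{v,v'}\{\operatorname{cov}(\xi_v,\xi_{v'})\operatorname{cov}(U_v,U_{v'})+\operatorname{cov}(\xi_v,U_{v'})\operatorname{cov}(\xi_{v'},U_v)\}.$$

The covariance matrix $\Omega$ of the $U_v$ has bounded norm on $\mathcal P_\alpha$. Each of the two double sums is at most $\|\Omega\|\sum_v\operatorname{var}\xi_v$. For the second, use the Cauchy–Schwarz inequality and $\sum_{v'}\operatorname{cov}(\xi_v,U_{v'})^2\le\|\Omega\|\operatorname{var}\xi_v$. This proves (A.14).

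We remove the bias of the raw estimates by the iterative refinement familiar from numerical linear algebra, with fresh subjects at each step. Let $S=\lceil\log_2T\rceil$. Assign two groups of $n_s$ subjects to step $s$, all groups being disjoint, where $n_S=\lfloor n/4\rfloor$ and $n_s=\lfloor n/(4S)\rfloor$ for $s<S$.

From the first group compute $\hat G_{sv}$ and $\hat G^-_{sv}$ as in the preceding proof. Let $\hat C_s$ denote sample covariance in the second group. Starting at $b_{0v}=0$, define

$$b_{sv}=b_{s-1,v}+\hat G_{sv}^-\hat C_s(Z_v^\circ,\,y'_v-b_{s-1,v}^{\mathrm T}X_v').$$

The final estimate is $\sum_v\omega_vb_{Sv}$. With $\Phi_{sv}=I_p-\hat G_{sv}^-\hat C_s(Z_v^\circ,X_v')$,

$$b_{Sv}-\beta(t_v)=\sum_{s=1}^S\Phi_{Sv}\cdots\Phi_{s+1,v}\hat G^-_{sv}\hat C_s(Z_v^\circ,U_v)-\Phi_{Sv}\cdots\Phi_{1v}\beta(t_v).\tag{A.15}$$

The event $\hat G^-_{sv}=0$ has probability at most $C/(n_s\rho)$. Outside it, $\|\Phi_{sv}\|\le2\kappa\|\hat G_{sv}-\hat C_s(Z_v^\circ,X_v')\|$. Hence $E\|\Phi_{sv}\|^2\le C/(n_s\rho)$. For large $C_1$, this is at most $1/4$ when $s<S$ and at most $1/S$ when $s=S$.

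In the $s$th summand of (A.15), the matrices multiplying $\hat C_s(Z_v^\circ,U_v)$ are independent of the second group of step $s$. Condition on them, apply (A.14), and then use independence across steps. The $\omega$-weighted sum of these summands has second moment at most

$$\frac C{n_s\rho}\sum_v\omega_v^2\prod_{s'>s}E\|\Phi_{s'v}\|^2\le\frac{C4^{s-S}}{n\rho N}.$$

The weighted sum of the last terms in (A.15) has second moment at most $C4^{-S}/(n\rho)\le C/(n\rho N)$. Minkowski's inequality completes the proof. $\square$

*Derivation of Table 1.* The last column follows from Theorem 2. For the middle column, let $G=\operatorname{cov}(Z^{\rm lag},X)$. Then $\mathcal J(Z^{\rm lag})\le G^{\mathrm T}G/\sigma_x^2$ and $\|G\|\ge c$, so

$$\lambda_{\min}\{\mathcal J(Z^{\rm lag})\}\le C(\det G)^2.$$

Difference the rows and the columns of $G$. By (3), first differences are $O(T^{-1}+T^{-2H})$ and the mixed difference is $O(T^{-2}+T^{-2H})$. Hence $\det G=O(T^{-2}+T^{-2H})$. When $H=1/2$, $K$ has two bounded derivatives on $\{s\le t\}$, and the bound improves to $O(T^{-2})$. $\square$
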